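# Learning Quantiles from Exact Comparisons in Tabular Preference-based MDPs: A Dichotomy for Right-Ordered Wealth Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

The quantile criterion is defined by a ranking of episodes alone. We ask when a near-optimal policy for it can be learned in a finite-horizon tabular Markov decision process with unknown dynamics, if the only feedback is exact comparisons of complete episodes that the agent has played. We assume that unobserved rewards accumulate in a group with a right-invariant total order, and we allow a loss $\varepsilon$ in the quantile level. If the order is Conradian, as it is for real sums and for every order invariant on both sides, one algorithm that knows nothing about the group learns in polynomial time. For every other right-invariant order, the number of episodes needed is exponential in the horizon.

## 1 Introduction

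Sequential decision problems are usually modeled as Markov Decision Processes (MDPs) with numeric rewards. Such rewards are often hard to elicit, whereas an expert can easily say which of two episodes went better. Exact comparisons do not determine which policy maximizes expected reward [Wang et al., 2023]. They do determine which policy maximizes a quantile.

Gilbert, Weng and Xu [2016] built a preference-based model on the ordinal nature of quantiles. Rewards are combined by an abstract operation $\circ$ into a *wealth level*, and wealth levels are totally ordered. Their algorithm needs the dynamics, the rewards and the operation. They leave reinforcement learning as future work.

In this paper we study the learning problem when all three are unknown. The agent plays episodes and shows pairs of them to an expert. It cannot submit episodes that it has not played. Since transitions are random, it also cannot replay an episode with one decision changed, so the effect of a decision may be hidden by what chance does before and after it.

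**Our contribution:** We settle the problem for finite-horizon tabular MDPs, exact comparisons, and wealth levels that form a group with a right-invariant total order. Right invariance means that the better of two wealth levels stays better when both receive the same reward. The answer depends on one classical property of the order, due to Conrad [1959].

- If the order is Conradian, one can learn in polynomial time a policy whose $(\tau+\varepsilon)$-quantile is at least the optimal $\tau$-quantile (Theorem 1). The algorithm is the same for all such groups. It needs no margin, no bound on rewards and no distance between wealth levels, and $\circ$ need not be commutative.
- If the order is not Conradian, every algorithm needs $\Omega(2^{T/4})$ episodes at horizon $T$, even with two states, two actions and known dynamics (Theorem 2).

We know of no earlier polynomial guarantee for quantiles under this feedback, even for sums of real rewards. The degree of our polynomial is large, and we make no claim of practicality.

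Section 2 states the problem. Section 3 presents the algorithm and Section 4 the lower bound. Section 5 discusses related work and Section 6 concludes. The proofs follow the references, as supplementary material.

## 2 Background

### 2.1 Markov Decision Process

An MDP has finite sets $\mathcal S$ of states and $\mathcal A$ of actions, an initial state $s_0$ and a horizon $T$. A *transition* is a tuple $e=(t,s,a,s')$ with $0\le t<T$. We write $\mathcal P(e)$ for the probability of moving to $s'$ when $a$ is performed in $s$ at time $t$. An *episode* is a sequence of $T$ consecutive transitions starting from $s_0$.

Policies may be randomized and may depend on the whole history. A policy $\pi$ induces a distribution $\mathbb P^\pi$ over episodes. The *capacity* of a set $X$ of episodes is
$$\operatorname{cap}(X)=\max_\pi \mathbb P^\pi(X).$$
Capacity is monotone and subadditive.

### 2.2 Preferences over Histories

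Wealth levels form a group $(\mathcal W,\circ)$ with identity $1$ and a total order $\preceq$. The order is *right-invariant*: $g\preceq h$ implies $g\circ k\preceq h\circ k$. Each transition has a reward $r(e)\in\mathcal W$, and the wealth of an episode $x=(e_0,\dots,e_{T-1})$ is
$$w(x)=r(e_0)\circ\cdots\circ r(e_{T-1}).$$
We write $x\preceq y$ for $w(x)\preceq w(y)$. Episodes of equal wealth are *equivalent*, written $x\sim y$.

**Definition 1.** The order is *Conradian* if for all $g,h\succ1$ there is an integer $n\ge1$ with $g^n\circ h\succ g$.

An order that is also left-invariant is Conradian, with $n=1$. This covers sums and discounted sums of real rewards, products of positive rewards, lexicographically ordered reward vectors, and leximin. It also covers preferences that no additive reward on transitions can represent.

**Example 1.** A server runs jobs one after another. Let
$$(p,\omega,c)\circ(p',\omega',c')=(p+p',\ \omega+\omega',\ c+c'+p\omega'),$$
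and give a job of duration $p$ and priority $\omega$ the reward $(p,\omega,p\omega)$. The third coordinate of wealth is then the total weighted completion time. Prefer lexicographically smaller triples. This order is invariant on both sides.

Whether $(X,Y,\text{idle})$ is better than $(\text{idle},Y,X)$ depends on the middle job $Y$. Under an additive reward it could not.

**Example 2.** Let $(\alpha,\beta)$, with $\alpha>0$, multiply a capital by $\alpha$ and then add $\beta$. Thus $(\alpha,\beta)\circ(\alpha',\beta')=(\alpha\alpha',\alpha'\beta+\beta')$. Comparing $\alpha$ first and then $\beta$ gives a Conradian order. Comparing the final capital $\beta$ first and then $\alpha$ gives a right-invariant order that is not Conradian, as $g=(\frac12,\frac12)$ and $h=(\frac14,\frac18)$ show.

We use one result about ordered groups [Conrad, 1959; see also Deroin et al., 2014, Section 3.2].

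**Conrad's theorem.** *If the order is Conradian, every nontrivial finitely generated subgroup $H$ has a nonzero homomorphism $\chi:H\to(\mathbb R,+)$ such that $\chi(h)\ge0$ whenever $h\succeq1$.*

### 2.3 Quantile Criterion

For $\tau\in[0,1)$, the upper $\tau$-quantile $\overline q^{\,\pi}_\tau$ of a policy is the greatest wealth level $q$ with $\mathbb P^\pi(w\succeq q)\ge1-\tau$. Let $\overline q^{\,*}_\tau$ be its maximum over all policies. As there is no distance on $\mathcal W$, we measure error in the quantile level.

**Definition 2.** A policy $\pi$ is *$\varepsilon$-optimal* if $\mathbb P^\pi(w\succeq\overline q^{\,*}_\tau)\ge1-\tau-\varepsilon$.

When $\tau+\varepsilon<1$, this says that $\overline q^{\,\pi}_{\tau+\varepsilon}\succeq\overline q^{\,*}_\tau$. Lower quantiles never exceed upper ones, so the guarantee also holds against the optimal lower $\tau$-quantile.

The learner is given $\mathcal S,\mathcal A,s_0,T$ and rational parameters $\tau,\varepsilon,\delta$, whose encoding length we leave implicit in running times. It can *play* a policy and observe the episode. It can *compare* two episodes already played, and is told whether $x\prec y$, $x\sim y$ or $x\succ y$. It never observes a reward or a wealth level.

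## 3 Solving Algorithm

**Theorem 1.** *There is one algorithm with the following guarantee for every MDP whose rewards lie in a group with a Conradian right-invariant order. With probability at least $1-\delta$, it returns a deterministic finite-memory policy that is $\varepsilon$-optimal. Its running time, including plays and comparisons, is polynomial in $|\mathcal S|,|\mathcal A|,T,1/\varepsilon$ and $1/\delta$.*

The algorithm guesses a numeric reward and solves the MDP for that guess by a rounded backward induction. It then checks the strict preferences on which the solution relies. The ties that matter form a new problem of bounded size, for which it guesses a new reward.

We assume that the order is Conradian throughout this section, and that $\mathcal P$ is known until Section 3.4.

### 3.1 Programs and Weights

A *program* $\Gamma$ is a directed graph with layers $0,\dots,T$. Each node is attached to a state, and layer $0$ consists of a source attached to $s_0$. Each arc carries a transition that matches its layer and the states of its endpoints. Arcs leaving the same node carry different transitions.

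We write $|\Gamma|$ for the number of arcs. We also use $\Gamma$ for the set of episodes that label its paths from the source to layer $T$. Backward induction computes $\operatorname{cap}(\Gamma)$, together with a deterministic policy that attains it and uses the current node as memory.

A *weight* $f$ assigns a real number to each arc, and $f(x)$ is the sum along the path of $x$. Identifying $x$ with the incidence vector of that path, we have $f(x)=f\cdot x$. A weight is *monotone* if $x\succeq y$ implies $f(x)\ge f(y)$ for all $x,y\in\Gamma$.

**Lemma 1.** *If the episodes of $\Gamma$ are not all equivalent, then $\Gamma$ has a monotone weight that is not constant on its episodes.*

This is the only place where the algorithm depends on the group. The weight may tie episodes that are not equivalent, and different programs may need unrelated weights.

A program is *$\kappa$-pruned* if, for every arc, the episodes of the program that use this arc have capacity greater than $\kappa$. To $\kappa$-prune a program, we delete offending arcs one at a time. Each deletion removes a set of capacity at most $\kappa$.

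**Lemma 2.** *Let $\Gamma$ be nonempty and $\kappa$-pruned. There is a procedure $\mathrm{Range}(\Gamma)$, running in time $\mathrm{poly}(|\Gamma|,1/\kappa,\log(1/\delta))$, that with probability at least $1-\delta$ returns played episodes $x^-\preceq x^+$ of $\Gamma$ such that every monotone weight $\varphi$ satisfies*
$$|\varphi(x)-\varphi(x^+)|\le T\big(\varphi(x^+)-\varphi(x^-)\big)\qquad\text{for all }x\in\Gamma.$$

Two consequences follow. If $x^+\sim x^-$, then all episodes of $\Gamma$ are equivalent, by Lemma 1. Otherwise, every nonconstant monotone weight has $\varphi(x^+)>\varphi(x^-)$.

### 3.2 Finding a Best Episode

Our checks rely on the following subroutine.

**Proposition 1.** *There is a procedure $\mathrm{Best}(\Gamma,\eta)$, running in time $\mathrm{poly}(|\Gamma|,1/\eta,\log(1/\delta))$, that with probability at least $1-\delta$ does one of two things. It returns a played episode $z\in\Gamma$ with*
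$$\operatorname{cap}\{x\in\Gamma: x\succ z\}\le\eta,$$
*or it returns nothing, in which case $\operatorname{cap}(\Gamma)\le\eta$. A procedure $\mathrm{Worst}$ does the same for the reversed preference.*

Comparisons need not reveal a monotone weight numerically. They do allow us to cut $\Gamma$ into slices on which such a weight varies little. For this we use the shallow-cut ellipsoid method in the following form.

**Lemma 3.** *Let $D\ge2$, $R\ge1$ and $0<\rho\le1$, and let $\varphi\in[-R,R]^D$ be unknown. There is a procedure that maintains a rational guess $\psi\in[-R-1,R+1]^D$ and receives* hints*, which are vectors $v\in\{-1,0,1\}^D$ with $\varphi\cdot v\le\psi\cdot v+\rho$. It either accepts a hint and updates its guess, or declines it. A declined hint satisfies*
$$|\varphi\cdot v-\psi\cdot v|\le2(D+1)\rho.$$
*The number of accepted hints and the time per hint are polynomial in $D$ and $\log(R/\rho)$.*

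> **Algorithm 1: $\mathrm{Best}(\Gamma,\eta)$**
>
> Fix $\kappa=\eta/|\Gamma|$ and $\gamma=1/(6T)$. Repeat the following steps.
>
> 1. $\kappa$-prune $\Gamma$, and stop if it is empty. Call $\mathrm{Range}(\Gamma)$, and stop if $x^+\sim x^-$.
> 2. Start the procedure of Lemma 3 with $D=|\Gamma|$, $R=2T$ and $\rho=\gamma/(3T(D+1))$. Let $J=O(T^3/\rho)$ bound the number of slices in step 3. Set $\kappa_1=\kappa/(2J)$ and $\kappa_2=\kappa_1^3/10$.
> 3. Round each coordinate of $\psi$ to the nearest multiple of $\rho/T$. Split the episodes of $\Gamma$ into *slices* according to their rounded weight. Prune the slices, with threshold $\kappa_2$ divided by their total number of arcs.
> 4. Call $\mathrm{Range}$ on each nonempty slice and offer its $x^--x^+$ as a hint. As soon as a hint is accepted, return to step 3.
> 5. All hints have now been declined. Let $z_j$ be the $x^+$ of slice $j$, and number the slices so that $z_1\preceq\dots\preceq z_m$. For each arc $e$ of $\Gamma$, let $j(e)$ be the largest $j$ such that the episodes of slice $j$ that use $e$ have capacity at least $\kappa_1$. Delete an arc with the least $j(e)$.
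>
> On stopping, return the best played episode of the input program, if there is one.

Each slice is a program, whose nodes record a node of $\Gamma$ and a partial sum. Step 5 is safe because of a splicing argument. If every arc were used by nearly best episodes with non-negligible probability, splicing these episodes would show that all episodes are nearly best. This would contradict $x^+\succ x^-$.

### 3.3 Dynamic Programming with Ties

Fix a target probability $p$ with $\varepsilon<p\le1$. Put $p'=p-\varepsilon/2$ and $M=\lceil4T/\varepsilon\rceil$, and let $\lfloor\cdot\rfloor_M$ round down to a multiple of $1/M$.

A *classifier* is a program in which every non-final node has an arc for each of its transitions, and every final node has an output in $\{0,1\}$. The *rounded value* of a final node is its output. The rounded value of a node $n$ at time $t$ and state $s$ is
$$\operatorname{val}(n)=\Big\lfloor\max_a\sum_{s'}\mathcal P(t,s,a,s')\operatorname{val}(n_{a,s'})\Big\rfloor_M,\tag{1}$$
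where $n_{a,s'}$ is the corresponding successor. By induction, the capacity of the episodes with output $1$ lies between $\operatorname{val}(\text{source})$ and $\operatorname{val}(\text{source})+T/M$.

We maintain two classifiers $C^+$ and $C^-$, with rounded values $\operatorname{val}^+$ and $\operatorname{val}^-$. They share an initial part $\Gamma$, the *core*, which holds the episodes not yet ranked. They satisfy two properties.

- **(P1)** The core contains the source, and each of its arcs lies on a core episode. A path that leaves the core never returns. Final core nodes output $1$ in $C^+$ and $0$ in $C^-$. A transition that leaves the core, called an *exit*, leads in the two classifiers to nodes with the same rounded value.
- **(P2)** The intervals $(\operatorname{val}^-(n),\operatorname{val}^+(n)]$ of core nodes are nonempty. They are disjoint for nodes with the same time and state. The interval of the source contains $p'$.

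Let $G$ be the set of episodes with output $1$ in $C^+$, and $B$ the set with output $0$ in $C^-$. We think of them as good and bad episodes. Both contain $\Gamma$. Initially the core consists of the source and one node for each later time and each state, with all transitions.

An integer weight $f$ on the core defines a *refinement* as follows.

**Value functions.** For a core node $n$ and $y\in\mathbb Z\cup\{\pm\infty\}$, define $V(n,y)$ by functional backward induction. At final nodes, $V(n,y)=\mathbf 1[y\ge0]$. Elsewhere use (1), where a core arc $e$ to $n'$ contributes $V(n',y+f(e))$ and an exit contributes its rounded value.

The function $V(n,\cdot)$ is nondecreasing, from $\operatorname{val}^-(n)$ at $-\infty$ to $\operatorname{val}^+(n)$ at $+\infty$. Call an integer $b$ a *breakpoint* of $n$ if $V(n,b)>V(n,b-1)$. Write $y^{\downarrow n}$ and $y^{\uparrow n}$ for the least and greatest points at which $V(n,\cdot)$ has the same value as at $y$. These points may be infinite.

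**New core.** Its nodes are the pairs $(n,b)$ with $b$ a breakpoint of $n$. Its source is $(\text{source},y_0)$, where
$$V(\text{source},y_0-1)<p'\le V(\text{source},y_0).$$
An old core arc $e$ from $n$ to $n'$ leads from $(n,b)$ to $(n',y)$, with $y=b+f(e)$, provided that $y$ is a breakpoint of $n'$.

**New exits.** If $y$ is not a breakpoint, the arc leads in $C^+$ to a new non-core node $[n',y^{\downarrow n'}]$. In general, an old core arc $e$ from $n$ to $n'$ leads from $[n,y]$ to $[n',(y+f(e))^{\downarrow n'}]$. A final node $[n,y]$ outputs $\mathbf 1[y\ge0]$. The construction in $C^-$ is the same, with $\uparrow$ in place of $\downarrow$.

Old exits from $n$ keep their destinations, from both $(n,b)$ and $[n,y]$. Unreachable nodes are deleted.

Put $N=M(T+1)|\mathcal S|$ and $K=(2N+1)(N|\mathcal S||\mathcal A|+1)$.

**Lemma 4.** *A refinement takes polynomial time, preserves (P1) and (P2), and adds at most $(M+1)N$ non-core nodes to each classifier. The new sets satisfy $\Gamma'\subseteq\Gamma$, $G'\subseteq G$ and $B'\subseteq B$. Moreover,*
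$$f=-y_0\ \text{ on }\Gamma',\qquad f>-y_0\ \text{ on }(G'\cap\Gamma)\setminus\Gamma',\qquad f<-y_0\ \text{ on }(B'\cap\Gamma)\setminus\Gamma'.$$
*Any sequence of refinements, each by a weight that is nonconstant on the current core, has length less than $K$.*

A refinement thus predicts that $Y$ is better than $X$ for the two pairs
$$(X,Y)=\big((B'\cap\Gamma)\setminus\Gamma',\ G'\cap\Gamma\big),\qquad (X,Y)=\big(B'\cap\Gamma,\ (G'\cap\Gamma)\setminus\Gamma'\big).\tag{2}$$
Each of these sets is a subprogram of a new classifier.

Let $\kappa=\varepsilon/(16K)$. To *test* $f$, we call $z=\mathrm{Best}(X,\kappa)$ and $z'=\mathrm{Worst}(Y,\kappa)$ for both pairs. The test fails if, for some pair, both calls return an episode and $z\succ z'$. In that case $f(z)<f(z')$, so we have found an inequality that every monotone weight satisfies and $f$ violates.

> **Algorithm 2: Quantile optimization with known dynamics**
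>
> Start from the initial classifiers and repeat the following steps.
>
> 1. Suppose that the core episodes using some core arc $e$ have capacity at most $\kappa$. If all core episodes use $e$, stop. Otherwise refine by the weight equal to $-1$ on $e$ and $0$ elsewhere, and start the next iteration.
> 2. The core is now $\kappa$-pruned. Call $\mathrm{Range}(\Gamma)$, and stop if $x^+\sim x^-$.
> 3. Use the ellipsoid method to find a weight with $f(x^+)-f(x^-)\ge1$ that, once scaled to integers, passes the test. Refine by this weight.
>
> On stopping, return a policy that attains $\operatorname{cap}(G)$.

**Proposition 2.** *With probability at least $1-\delta$, Algorithm 2 returns a policy $\pi$ such that $\mathbb P^\pi(w\succeq q)\ge p-\varepsilon$ for every $q$ with $\operatorname{cap}\{w\succeq q\}\ge p$. It runs in polynomial time. Its number of plays is bounded by a polynomial in $|\mathcal S|,|\mathcal A|,T,1/\varepsilon,\log(1/\delta)$ that does not depend on $\mathcal P$.*

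### 3.4 Unknown Dynamics

The dynamics can be learned beforehand, without comparisons, by a standard exploration argument [Kearns and Singh, 2002].

**Lemma 5.** *In time $\mathrm{poly}(|\mathcal S|,|\mathcal A|,T,1/\zeta,\log(1/\delta))$ one can find a rational model $\hat{\mathcal P}$ such that, with probability at least $1-\delta$, every policy has episode distributions under $\mathcal P$ and $\hat{\mathcal P}$ within total variation distance $\zeta$.*

Theorem 1 follows by running Algorithm 2 with a sufficiently accurate model.

## 4 Non-Conradian Orders

The assumption of Theorem 1 cannot be relaxed for any right-ordered group.

**Theorem 2.** *Let $\mathcal W$ be a group with a right-invariant total order that is not Conradian, and fix $\tau,\varepsilon$ with $\tau+\varepsilon<1$. For every odd horizon $T\ge3$ there is a family of MDPs with two states, two actions, common dynamics and rewards in $\mathcal W$, with the following property. An algorithm that returns an $\varepsilon$-optimal policy with probability at least $1/2$ on each member must play $\Omega(2^{T/4})$ episodes in the worst case. This holds even if it knows the family and has unlimited computation and comparisons.*

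The construction hides a password. Once a wrong digit has been entered, later coin tosses decide every comparison. Only the full password produces a wealth level that the coins cannot mask. By Example 2, the theorem applies to maximizing a quantile of final capital under random returns and incomes.

Outside groups, commutativity does not by itself ensure learnability. With $\circ=\min$, reward $1$ for a correct digit and $0$ for a wrong one, all wrong passwords are equivalent.

## 5 Related Work

Much work on quantiles in MDPs assumes a known model. Gilbert, Weng and Xu [2016] combine binary search with the functional backward induction of Liu and Koenig [2006]. Li et al. [2022] give a dynamic program over quantile levels. Haase and Kiefer [2015] show that the exact threshold problem is PSPACE-complete for acyclic MDPs with integer costs.

For unknown dynamics, Gilbert and Weng [2016] propose a stochastic approximation method for ordered end states. Hau et al. [2024] prove convergence of a Q-learning method with numeric rewards. Alipour-Vaezi et al. [2025] assume known numeric rewards and a quantile margin, and obtain a regret bound that is exponential in the horizon.

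In preference-based reinforcement learning, a common assumption is that comparisons are random, with a known link to differences of numeric returns [Pacchiano et al., 2021; Wang et al., 2023; Wu and Sun, 2024]. Xu et al. [2020] instead make assumptions on the induced preferences between policies. Chen et al. [2022] and Wang et al. [2023] also treat general trajectory preferences through function approximation, with algorithms that are not computationally efficient in general. None of these works optimizes a quantile.

Closer to our methods, Cohen-Addad et al. [2025] study linear optimization from comparisons of feasible solutions, building on Kane et al. [2017]. They give a polynomial algorithm for shortest paths. They also reduce optimization to certification by running the ellipsoid method on the unknown weights, and step 3 of Algorithm 2 follows that pattern. In their setting the objective is linear and any feasible solution can be submitted. In ours, episodes must be sampled, and a linear objective may not exist.

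Rounding monotone value functions comes from approximation schemes for dynamic programs [Halman et al., 2009]. Rounding wealth up or down to obtain small programs comes from work on monotone branching programs [Meka and Zuckerman, 2013; Gopalan et al., 2011]. We add the repeated refinement of ties, with a bound on its length. The two contracting maps in the proof of Theorem 2 are an instance of the crossings by which Navas [2010] characterizes non-Conradian orders.

## 6 Conclusion

For finite-horizon tabular MDPs over a right-ordered wealth group, $\varepsilon$-optimal quantile policies can be learned from polynomially many played episodes and exact comparisons if and only if the order is Conradian. In that case polynomial time also suffices, and the learner needs no knowledge of the group.

It remains to find the best exponents, to handle experts who make persistent mistakes, and to classify ordered monoids that do not embed in right-ordered groups.

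## Supplementary Material

This section proves the results in the order in which they are needed.

In Algorithms 1 and 2, the only random step is $\mathrm{Range}$. It is called polynomially many times, so we divide the failure probability among its calls and argue on the event that all of them succeed. Every procedure is cut off at its stated bounds on time and plays.

### Proof of Lemma 1

We may discard arcs that lie on no episode. Fix an episode $x_0\in\Gamma$. For each non-final node $n$, fix a path $u_n$ from the source to $n$ and let $g_n$ be its wealth. For final nodes put $g_n=w(x_0)$. For an arc $e$ from $n$ to $n'$, define
$$h_e=g_n\circ r(e)\circ g_{n'}^{-1}.$$
The product of the $h_e$ along an episode $x$ is $w(x)\circ w(x_0)^{-1}$. Hence the group $H$ generated by the $h_e$ is nontrivial.

Take $\chi$ from Conrad's theorem and set $\varphi(e)=\chi(h_e)$. Then
$$\varphi(x)-\varphi(y)=\chi\big(w(x)\circ w(y)^{-1}\big).$$
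If $x\succeq y$, right invariance gives $w(x)\circ w(y)^{-1}\succeq1$. So $\varphi$ is monotone.

Each generator has the form $w(x)\circ w(y)^{-1}$ with $x,y\in\Gamma$. If $n'$ is not final, take $x=u_nev$ and $y=u_{n'}v$ for any path $v$ from $n'$ to layer $T$. If $n'$ is final, take $x=u_ne$ and $y=x_0$. A constant $\varphi$ would therefore force $\chi=0$. ∎

### Proof of Lemma 2

For each node $n$, fix a policy that maximizes the probability of reaching $n$ in $\Gamma$. Let $\mu_n$ be the law of its prefix, given that it reaches $n$. Also fix a policy that maximizes the probability of completing an episode of $\Gamma$ from $n$. Let $\nu_n$ be the law of its suffix, given that it does so.

We use two kinds of experiment.

- For a node $n$ in layers $1,\dots,T-1$, run its two policies in turn.
- For an arc $e$ from $n$ to $n'$, run the prefix policy of $n$, then the action of $e$, then the suffix policy of $n'$.

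An experiment succeeds if it produces an episode of $\Gamma$ through its node or arc. The success probability is the capacity of those episodes, which exceeds $\kappa$. Given success, the prefix and suffix are independent, with the laws just defined.

Collect $O(T\log(|\Gamma|/\delta))$ successes of each experiment. Let $x^-$ and $x^+$ be the worst and best of all these episodes. For each conditional law, the smallest upper set of mass at least $1/(4T)$ contains a sample with high probability, and so does the smallest such lower set. With probability at least $1-\delta$, every conditional law therefore gives mass less than $1/(2T)$ to the episodes outside $[x^-,x^+]$.

Let $x\in\Gamma$ have nodes $n_0,\dots,n_T$ and arcs $e_0,\dots,e_{T-1}$. Draw $u_t\sim\mu_{n_t}$ and $v_t\sim\nu_{n_t}$, all independently, with $u_0$ and $v_T$ empty. For every weight $\varphi$,
$$\varphi(x)=\sum_{t=0}^{T-1}\varphi(u_te_tv_{t+1})-\sum_{t=1}^{T-1}\varphi(u_tv_t).$$
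Each of the $2T-1$ episodes on the right has the conditional law of an experiment. By a union bound, some outcome puts all of them in $[x^-,x^+]$. If $\varphi$ is monotone, we obtain
$$T\varphi(x^-)-(T-1)\varphi(x^+)\le\varphi(x)\le T\varphi(x^+)-(T-1)\varphi(x^-),$$
which implies the claim. ∎

### Proof of Lemma 3

We use the shallow-cut ellipsoid method [Grötschel et al., 1988, Theorem 3.3.9]. It maintains an ellipsoid, with center $\psi$ and matrix $Q$, that contains an unknown convex body. It can make a step whenever it is given $v\ne0$ such that the body lies in
$$\big\{\xi:\ \xi\cdot v\le\psi\cdot v+\sqrt{v^\top Qv}/(D+1)\big\}.$$
The number of steps needed to bring the volume below a given bound, and their cost, are polynomial in $D$ and in the encoding lengths of that bound and of the initial radius.

Let the body be the ball of radius $\rho/D$ around $\varphi$. If a coordinate of $\psi$ exceeds $R+1$ in absolute value, it gives a valid step, which we make internally.

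Decline a hint $v$ if $\sqrt{v^\top Qv}<2(D+1)\rho$. The stated bound then holds because $\varphi$ lies in the ellipsoid. Otherwise, every $\xi$ in the ball satisfies
$$\xi\cdot v\le\varphi\cdot v+\rho\le\psi\cdot v+2\rho\le\psi\cdot v+\sqrt{v^\top Qv}/(D+1),$$
so $v$ gives a valid step. The volume never falls below that of the ball, which bounds the number of steps. ∎

### Proof of Proposition 1

Consider an iteration that passes step 1.

*Normalization.* By Lemmas 1 and 2, the current program has a monotone weight $\varphi$ with $\varphi(x^+)>\varphi(x^-)$. Rescale it and add a constant to the first-layer arcs, so that $\varphi(x^+)=0$ and $\varphi(x^-)=-1$. Lemma 2 then gives $|\varphi(x)|\le T$ on $\Gamma$.

Fix a path $u_n$ to each non-final node. For an arc $e$ from $n$ to $n'$, replace $\varphi(e)$ by $\varphi(u_n)+\varphi(e)-\varphi(u_{n'})$, omitting the last term if $n'$ is final. The weights of episodes do not change. Each arc weight is now the weight of an episode or a difference of two such weights. Thus $\varphi\in[-2T,2T]^D$, and it serves as the unknown vector of Lemma 3.

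*Slices.* The weight $\varphi$ induces a monotone weight on each slice. Two episodes of the same slice have $\psi$-weights within $\rho$ of each other. So the vector $v$ offered in step 4 satisfies $\varphi\cdot v\le0\le\psi\cdot v+\rho$, and is a hint. Hence step 5 is reached in polynomial time.

When all hints are declined, the two episodes returned for each slice differ in $\varphi$ by at most $\rho+2(D+1)\rho\le3(D+1)\rho$. Lemma 2 gives
$$|\varphi(x)-\varphi(z_j)|\le\gamma\qquad\text{for all $x$ in slice }j.\tag{3}$$
The episodes of $\Gamma$ that lie in no pruned slice have capacity at most $\kappa_2$. Since $J\kappa_1+\kappa_2\le\kappa$ and $\Gamma$ is $\kappa$-pruned, $j(e)$ exists for every arc.

*The deleted arc.* Put $L=\varphi(z_m)$. We claim that the deleted arc $e^*$ satisfies
$$\varphi(z_{j(e^*)})+\gamma<L.\tag{4}$$
Suppose not. By (3) and the choice of $e^*$, we then have two facts.

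- **(a)** For every arc, the episodes that use it and have $\varphi\ge L-2\gamma$ have capacity at least $\kappa_1$.
- **(b)** The episodes with $\varphi>L+\gamma$ have capacity at most $\kappa_2$.

For a node $n$, let $\alpha(n)$ be the largest number such that some policy reaches $n$, with prefix weight at least $\alpha(n)$, with probability at least $\kappa_1/3$. Define $\beta(n)$ in the same way for suffixes from $n$ to layer $T$. These numbers exist by (a). We have $\alpha=0$ at the source and $\beta=0$ at final nodes.

Let $e$ be an arc from $n$ to $n'$. Among the episodes through $e$, those with prefix weight above $\alpha(n)$ have capacity less than $\kappa_1/3$. So do those with suffix weight above $\beta(n')$. By (a), some episode with $\varphi\ge L-2\gamma$ avoids both sets. Hence
$$\alpha(n)+\varphi(e)+\beta(n')\ge L-2\gamma.$$

Conversely, concatenate the policies that define $\alpha(n)$ and $\beta(n')$ through $e$. Since (a) implies $\mathcal P(e)\ge\kappa_1$, this attains weight at least $\alpha(n)+\varphi(e)+\beta(n')$ with probability at least $\kappa_1^3/9>\kappa_2$. By (b), that sum is at most $L+\gamma$.

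The same two arguments show that $\alpha(n)+\beta(n)\in[L-2\gamma,L+\gamma]$ for nodes in layers $1,\dots,T-1$. Every episode satisfies
$$\varphi(x)=\sum_{t=0}^{T-1}\big(\alpha(n_t)+\varphi(e_t)+\beta(n_{t+1})\big)-\sum_{t=1}^{T-1}\big(\alpha(n_t)+\beta(n_t)\big).$$
So the weights of any two episodes differ by at most $3\gamma(2T-1)<1$. This contradicts the normalization and proves (4).

*Conclusion.* By (3), (4) and monotonicity, every episode in a slice $j\le j(e^*)$ is strictly worse than $z_m$. The remaining episodes through $e^*$ have capacity at most $J\kappa_1+\kappa_2\le\kappa$.

Let $z$ be the returned episode. Each deletion, in step 1 or step 5, removes a set of episodes better than $z$ of capacity at most $\kappa$. On stopping, the program is empty or all its episodes are equivalent to a played one. There are at most $\eta/\kappa$ deletions, which gives both the capacity bound and the running time. If nothing is returned, all deletions were made in step 1, so the input has capacity at most $\eta$.

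The conclusion of Lemma 1 also holds for the reversed preference, with $-\varphi$ in place of $\varphi$. The same proof therefore gives $\mathrm{Worst}$. ∎

### Proof of Lemma 4

*Size and time.* By (P2), the core has at most $N$ nodes. Each function $V(n,\cdot)$ has at most $M$ breakpoints. At a non-final node, each breakpoint has the form $b'-f(e)$, where $e$ is a core arc and $b'$ is a breakpoint of its head. The functions can thus be computed in polynomial time. Each old core node yields at most $M+1$ non-core nodes in each classifier.

*Properties (P1) and (P2).* By backward induction, a node $[n,y]$ has rounded value $V(n,y)$. Also by backward induction,
$$\operatorname{val}^+(n,b)=V(n,b),\qquad\operatorname{val}^-(n,b)=V(n,b-1).$$
For the second identity, note that a new exit occurs at a point $y$ that is not a breakpoint. It therefore has value $V(n',y)=V(n',y-1)$ in both classifiers.

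Every non-final node $(n,b)$ has a core successor, by the description of breakpoints above. This gives (P1). Call the surviving nodes $(n,b)$ the *children* of $n$. Their intervals are disjoint nonempty subintervals of the interval of $n$. Together with the choice of $y_0$, this gives (P2).

*Episodes.* An episode outside $\Gamma$ takes an old exit and keeps its outputs. Since $\Gamma\subseteq G\cap B$, we get $G'\subseteq G$ and $B'\subseteq B$. Clearly $\Gamma'\subseteq\Gamma$.

An episode of $\Gamma'$ tracks $y_0$ plus its partial weight exactly, and ends at the breakpoint $0$. Now let $x\in\Gamma\setminus\Gamma'$. In $C^+$ the tracked number is rounded down, and strictly so at the new exit. Output $1$ therefore implies $y_0+f(x)>0$. In $C^-$ the tracked number is rounded up, so output $0$ implies $y_0+f(x)<0$.

*Length.* Let $\ell(n)\ge1$ be $M$ times the length of the interval of $n$, and put
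$$\Phi=\sum_{n\text{ in the core}}(2\ell(n)-1).$$
This is an integer in $[0,2N]$. A refinement never increases $\Phi$, and it decreases $\Phi$ if some node has no child or several children.

Suppose instead that every node $n$ has exactly one child $(n,b_n)$. Then the new core arcs correspond to a subset of the old ones. If all old arcs survived, we would have $b_n+f(e)=b_{n'}$ on every arc, and $f$ would be constant on $\Gamma$.

So the pair $(\Phi,|\Gamma|)$ decreases lexicographically. Since $|\Gamma|\le N|\mathcal S||\mathcal A|$, it takes at most $K$ values. ∎

### Proof of Proposition 2

*Step 3 ends in polynomial time.* Consider the polyhedron of weights on the core
$$\Pi=\{f:\ f(x^+)-f(x^-)\ge1,\ \ f(x)\ge f(y)\text{ for all }x\succeq y\text{ in }\Gamma\}.$$
It is nonempty by Lemmas 1 and 2, and its inequalities have coefficients in $\{-1,0,1\}$.

Given a strong separation oracle, the ellipsoid method finds a point of a nonempty rational polyhedron in time polynomial in the dimension and the encoding length of one inequality [Grötschel et al., 1988, Theorem 6.4.1]. We answer a query $f$ with the first inequality of $\Pi$ if it is violated. Otherwise we run the test, and if it fails we answer with $f(z)\ge f(z')$.

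Until a query passes, all our answers are valid separations. Every point of $\Pi$ passes. A passing weight is therefore found in polynomial time.

All weights used for refinement are nonconstant on the core. By Lemma 4, there are at most $K$ iterations and the classifiers keep polynomial size. The bounds on the number of plays involve only these sizes and the tolerances, and not $\mathcal P$.

*Invariant.* We build an exceptional set $E$, initially empty, such that
$$x\preceq y\quad\text{for all }x\in B\setminus E\text{ and }y\in G\setminus E\text{ that are not both in the core.}\tag{5}$$
Initially every episode is in the core, so (5) holds.

After a refinement, pairs that are not both in the old core are covered by the previous invariant, because $B'\subseteq B$ and $G'\subseteq G$. Any other pair to which (5) now applies lies in one of the two products $X\times Y$ of (2), and so has $f(x)<f(y)$.

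In step 1, this inequality forces $x$ to use $e$. We add the core episodes using $e$ to $E$.

In step 3, for each pair $(X,Y)$, we add to $E$ the episodes of $X$ better than $z$ and the episodes of $Y$ worse than $z'$. If a call returned nothing, we add its whole set. The episodes that remain satisfy $x\preceq z\preceq z'\preceq y$.

When the algorithm stops, either the core has capacity at most $\kappa$, and we add it to $E$, or all core episodes are equivalent. In both cases (5) now holds without the restriction on the core. Each iteration adds capacity at most $4\kappa$, so $\operatorname{cap}(E)\le\varepsilon/4$.

*Optimality.* Let $\pi^*$ satisfy $\mathbb P^{\pi^*}(w\succeq q)\ge p$. By (P2), the complement of $B$ has capacity at most
$$\operatorname{val}^-(\text{source})+T/M<p'+\varepsilon/4=p-\varepsilon/4.$$
Hence some $x\in B\setminus E$ has $w(x)\succeq q$. It follows that every episode of $G\setminus E$ has wealth at least $q$.

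By (P2) again, $\operatorname{cap}(G)\ge\operatorname{val}^+(\text{source})\ge p'$. The returned policy therefore reaches $q$ with probability at least $p'-\varepsilon/4\ge p-\varepsilon$. ∎

### Proof of Lemma 5

Call a triple $(t,s,a)$ *known* once it has been tried $n$ times. Choose $n$ polynomial so that, with probability at least $1-\delta/2$, the empirical law of the first $n$ successors of every triple is within total variation distance $\zeta/(4T)$ of the true law. Let $\hat{\mathcal P}$ use these empirical laws on known triples, and a fixed rational law elsewhere.

Under any policy, the real and model episodes can be coupled so that, except with probability $\zeta/4$, they agree until an unknown triple is tried or the episode ends.

Compute a policy that maximizes the model probability of trying an unknown triple. If this probability is at most $\zeta/2$, stop. The coupling then bounds the distance by $3\zeta/4$ for all policies. Otherwise play that policy and repeat. It tries an unknown triple with real probability at least $\zeta/4$.

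There can be at most $nT|\mathcal S||\mathcal A|$ such tries. By Azuma's inequality, the process stops after polynomially many episodes, except with probability $\delta/2$. ∎

### Proof of Theorem 1

We may assume $1-\tau>\varepsilon$, since otherwise every policy is $\varepsilon$-optimal. Let $F$ bound the number of plays of Algorithm 2 with target $p=1-\tau-\varepsilon/4$, accuracy $\varepsilon/2$ and failure probability $\delta/3$. This bound does not depend on the model.

Apply Lemma 5 with $\zeta=\min\{\varepsilon/4,\delta/(3F)\}$ and failure probability $\delta/3$. Then run Algorithm 2, computing with $\hat{\mathcal P}$ but playing in the real MDP.

This run can be coupled with a run played in $\hat{\mathcal P}$, with the same preference, so that the two differ with probability at most $F\zeta\le\delta/3$. In the model, $\{w\succeq\overline q^{\,*}_\tau\}$ has capacity at least $1-\tau-\zeta\ge p$. By Proposition 2, the returned policy gives this event model probability at least $p-\varepsilon/2$. Its real probability is then at least
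$$p-\varepsilon/2-\zeta\ge1-\tau-\varepsilon.$$
The three failure probabilities sum to $\delta$. ∎

### Proof of Theorem 2

*Two contracting maps.* There are $g,h\succ1$ with $g^n\circ h\preceq g$ for all $n\ge1$. By right invariance, the powers of $g$ are increasing. Put $I=[1,g^4]$, $h_0=h$ and $h_1=h\circ g^2$. Then
$$I\circ h_0\subseteq[1,g],\qquad I\circ h_1\subseteq[g^2,g^3].$$

Let $T=2k+1$. For $\sigma\in\{0,1\}^k$, write $h_\sigma=h_{\sigma_1}\circ\cdots\circ h_{\sigma_k}$. We have $I\circ h_\sigma\subseteq[1,g^3]$. If $u,u'\in I$ and $\sigma\ne\sigma'$, the order of $u\circ h_\sigma$ and $u'\circ h_{\sigma'}$ is determined by the last position at which $\sigma$ and $\sigma'$ differ. In particular, it does not depend on $u$ or $u'$.

Among the elements $h_\sigma$, choose $c$ that maximizes $g^4\circ c^{-1}$, and put $d=g^4\circ c^{-1}$. Then $d\circ c=g^4\in I$ and $I\circ c\subseteq I$. Moreover, for every $\sigma$,
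$$d\circ h_\sigma\succeq(g^4\circ h_\sigma^{-1})\circ h_\sigma=g^4.$$

*The family.* States and actions are $0$ and $1$. Each member is specified by a password $\theta\in\{0,1\}^k$.

- The first step gives reward $d$ and stays in state $0$.
- The next $k$ steps also stay in state $0$. The $i$-th of them gives reward $1$, the identity, if the action is $\theta_i$, and reward $c$ otherwise.
- In each of the last $k$ steps, the next state is a fair coin $\sigma_i$ and the reward is $h_{\sigma_i}$.

Entering the password gives wealth at least $g^4$ for sure, so $\overline q^{\,*}_\tau\succeq g^4$. Any other choice gives a wealth in $I\circ h_\sigma$, which is below $g^4$. An $\varepsilon$-optimal policy must therefore enter the password with probability at least $\lambda=1-\tau-\varepsilon$.

*Indistinguishability.* Draw $\theta$ uniformly, and consider an algorithm that plays at most $F$ episodes. In a *blind* run, answer each comparison by the last differing coin, and declare a tie if the coin words are equal. This run is independent of $\theta$.

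The blind run coincides with the real run unless a played episode enters the password or two plays have the same coin word. These events have total probability at most $(F+F^2/2)2^{-k}$.

On average over $\theta$, the policy returned by the blind run enters the password with probability $2^{-k}$. By Markov's inequality, it is $\varepsilon$-optimal with probability at most $2^{-k}/\lambda$. Success with probability $1/2$ thus requires
$$F+F^2/2+1/\lambda\ge2^{k-1},$$
which gives $F=\Omega(2^{k/2})=\Omega(2^{T/4})$. ∎
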